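# Re-Identifying Nodes under Noise with Local Ego-Network Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural encoding is useful on imperfect data only if it still recognizes a node after some edges have changed. The IGEL encoding of Alvarez-Gonzalez, Kaltenbrunner and Gómez, a histogram of degrees at each distance from a node, was proposed partly for this reason. We determine how much noise it tolerates on sparse Erdős–Rényi graphs. When a fraction $\eta$ of the edges is replaced, nodes can be re-identified by comparing local IGEL encodings up to the sharp threshold
$$\eta=\sqrt{\zeta(3)/(8\log n)},$$
where $\zeta(3)$ is Apéry's constant. Below the threshold an explicit quadratic score succeeds, and above it every score fails. We also find the exact trade-off between noise, depth and the rank of the correct node. The earlier guarantee for comparing plain degree histograms required $\eta=O(\log^{-2}n)$.

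## 1 Introduction

Structural encodings are a common way to strengthen graph neural networks. IGEL [1] is one of the simplest: it counts how often each degree occurs at each distance within an ego-network. Its analysis in [1, 2] follows the Weisfeiler–Lehman (1-WL) tradition and asks whether two encodings are exactly equal.

The authors of [1] also give a second motivation. Removing one edge can completely change a hashed 1-WL color, and IGEL is meant to avoid this fragility. That raises a question which equality tests cannot answer: *how many edges can change before an IGEL encoding stops identifying its node?* Greater depth supplies more histograms, but distant layers are also more damaged by noise.

In this work, we answer the question for correlated Erdős–Rényi graphs, including the constant. The closest earlier result is due to Ding, Ma, Wu and Xu [3], who match nodes by the first layer of the histogram when $\eta=O(\log^{-2}n)$. We show that the full encoding tolerates noise of order $\log^{-1/2}n$, and we prove a matching impossibility result for all ways of comparing two encodings. Related work is reviewed in Appendix A.

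## 2 IGEL under Noise: Ego-Networks As Node Fingerprints

The *ego-network* of $v$ in a graph $F$ is the subgraph induced by the nodes within distance $\alpha\ge1$ of $v$. The IGEL encoding $e_v(F)$ is the multi-set of pairs (distance to $v$, degree in the ego-network) over these nodes.

The encoding determines the numbers of nodes and edges, so it shows whether the ego-network is a tree. A *tree encoding* is equivalent to the list $(H_0,\dots,H_{\alpha-1})$, where $H_r(k)$ counts the nodes at depth $r$ with $k$ children. We write $N_r=\sum_kH_r(k)$. An encoding is *small* if it encodes a tree with at most $M=d^{5\alpha}$ nodes, where $d$ is the degree parameter below.

We use the standard noise model [11]. Let $0\le\eta\le1/2$ and $s=1-\eta$. Independently, each pair of the $n$ nodes is an edge of both $G$ and $G'$ with probability $sd/n$, of $G$ only with probability $\eta d/n$, and of $G'$ only with probability $\eta d/n$.

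Logarithms are natural, $\ell=\sqrt{\log n}$, and "whp" means with probability tending to one. Throughout, we assume
$$d\ge\log n,\qquad \alpha\log d=o(\log n),\qquad \alpha/\ell\to a\in[0,\infty].\tag{1}$$
The middle condition says that the encoding is local, since it gives $M=n^{o(1)}$.

A *score* $S$ is any function from pairs of encodings to $[-\infty,\infty)$. It may depend on all the parameters and need not be efficiently computable. The *rank* of $v$ is
$$\operatorname{rank}_S(v)=\big|\{w: S(e_v(G),e_w(G'))\ge S(e_v(G),e_v(G'))\}\big|.$$
We say that $v$ is *re-identified* if its rank is 1.

### 2.1 The Scoring Algorithm

We expand each layer in the Charlier polynomials $f_j$, defined by
$$\sum_{j\ge0}f_j(k)\frac{z^j}{\sqrt{j!}}=e^{-z\sqrt d}\Big(1+\frac z{\sqrt d}\Big)^k.\tag{2}$$
We then compare coefficients using the log-likelihood ratio of correlated against independent Gaussians,
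$$g_\rho(z,z')=-\tfrac12\log(1-\rho^2)+\frac{z^2}2-\frac{(z-\rho z')^2}{2(1-\rho^2)}.$$

**Algorithm 1 (Quadratic score).** The input is two encodings $x,y$. The parameters are $c>0$ and a *window* of constants $0<a_0<a_1<a$ and $a_2>0$. Let $\mathcal R=\mathbb Z\cap[a_0\ell,a_1\ell]$ and $J=\lfloor a_2\ell\rfloor$.

1. For a tree encoding and $r\in\mathcal R$, compute the vector $Z_r=(Z_{r,j})_{1\le j\le J}$, where $Z_{r,j}=d^{-r/2}\sum_kH_r(k)f_j(k)$.
2. Call an encoding *$b$-regular* if it is small and, for all $r\in\mathcal R$,
$$|N_r/d^r-1|\le b\,d^{-1/4},\qquad \|Z_r\|^2\le b^2\ell\sqrt{\log d}.$$
3. If $x$ or $y$ is not 1-regular, output $-\infty$. Otherwise output
$$S_0(x,y)=\sum_{r\in\mathcal R}\sum_{j=1}^Jg_{\rho_{r,j}}\big(Z_{r,j}(x),Z_{r,j}(y)\big),\qquad \rho_{r,j}=e^{-c(r+j)/\ell}.$$

**Space complexity.** Each node is stored as $O(\log n)$ numbers.

**Time complexity.** Breadth-first search, abandoned beyond $M$ nodes, gives all features in $n^{1+o(1)}$ arithmetic operations. Scoring one pair takes $O(\log n)$ operations.

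## 3 Theoretical Findings

We first state the trade-off between noise, depth and rank. We then explain its constant and compare IGEL with other encodings.

### 3.1 Robustness: Which Noise Levels Can IGEL Tolerate?

For $0<c<\infty$, define
$$\Phi(a,c)=\int_0^a\!\!\int_0^\infty-\tfrac12\log\big(1-e^{-2c(x+y)}\big)\,dy\,dx=\frac1{8c^2}\sum_{k\ge1}\frac{1-e^{-2ack}}{k^3}.\tag{3}$$
The second form follows by expanding the logarithm. Set $\Phi(a,\infty)=0$.

**Theorem 1.** *Assume (1), and fix a node $v$ and $\varepsilon>0$.*

1. *If $a>0$ and $\limsup\eta\ell\le c$ with $0<c<\infty$, then Algorithm 1 with a suitable window satisfies $\operatorname{rank}(v)\le1+n^{1-\Phi(a,c)+\varepsilon}$ whp.*
2. *If $\eta\ell\to c\in(0,\infty]$, then every score satisfies $\operatorname{rank}(v)\ge n^{1-\Phi(a,c)-\varepsilon}$ whp.*

The proof is in Appendix E.

**— Sharp threshold.** Let $c_*=\sqrt{\zeta(3)/8}\approx0.3876$.

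**Corollary 1.** *If $\eta\ell\to c>c_*$, then at any depth allowed by (1), every score re-identifies only $o(n)$ nodes whp. If $\limsup\eta\ell<c_*$ and $\log n\le d\le e^{o(\ell)}$, then Algorithm 1 at a suitable depth $O(\sqrt{\log n})$ re-identifies $n-o(n)$ nodes whp.*

*Proof.* As $a$ increases to $\infty$, $\Phi(a,c)$ increases to $(c_*/c)^2$. Apply Theorem 1, then Markov's inequality to the number of exceptional nodes. ∎

Below the threshold, the remaining errors can be removed if $d\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon\in(0,1]$. For such $d\le\sqrt n/(4\log n)$ and $0<\eta\le\varepsilon/4$, Theorem 2.4 of [4] gives a polynomial-time procedure on the two graphs that whp turns any matching with $o(n)$ errors into the exact one.

**— Information in an encoding.** Let $P$ be the joint law of the two encodings $(X,Y)$ of one node in the branching-tree approximation of Appendix B. Let $Q$ be their common marginal law.

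**Theorem 2.** *Assume (1) and $\eta\ell\to c\in(0,\infty]$. Then, in $L^1(P)$,*
$$\frac1{\log n}\log\frac{P(X,Y)}{Q(X)Q(Y)}\longrightarrow\Phi(a,c).$$

Intuitively, the coefficient $Z_{r,j}$ has correlation $s^{r+j}$ with its noisy copy. If the coefficients were independent Gaussians, the mutual information would be $-\frac12\sum_{r,j}\log(1-s^{2(r+j)})$. To leading order this is half the logarithm of MacMahon's generating function for plane partitions, which accounts for $\zeta(3)$. Appendix D proves that exact counts, rare degrees and dependence between layers add nothing at this order.

**— Richer histograms.** The proof of Theorem 1(2) only involves ego-networks that are trees. It therefore covers every encoding that, on trees, is a function of the depth-$\alpha$ IGEL encoding. Examples are the concatenation of depths suggested in [1], the extension by degrees between distance layers in [1], and node-centric ELENE [2]. None of these raises the threshold.

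**— Relationship to 1-WL.** On a tree ego-network, the unhashed 1-WL color determines the rooted tree. Signatures computed from that tree match almost all nodes at small *constant* noise [4]. At any constant noise, Theorem 1 leaves IGEL with rank $n^{1-o(1)}$. Flattening nested multi-sets into histograms therefore has a large cost in robustness. The proof of Lemma 1 in [1] treats this flattening as lossless, and we do not use that lemma.

## 4 Conclusions

We found the sharp noise threshold for re-identifying nodes from local IGEL encodings, the optimal rank exponent beyond it, and a score that attains both. The impossibility result concerns comparisons of two encodings. It does not cover further message passing, or ego-networks with $n^{\Omega(1)}$ nodes.

## A Relation with Earlier Results

**Distance sequences** were used by Bollobás [10] to identify nodes without noise. **REGAL** [9] uses multi-hop degree histograms for network alignment in practice.

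**Degree profiles** [3] are the layer $r=1$ of IGEL. They recover all nodes when $d\gtrsim\log^2n$ and $\eta=O(\log^{-2}n)$, including at densities outside (1). The improved algorithms in [3] use more than one histogram per layer, through seeded matching or nested profiles. We know of no earlier sharp threshold for distance–degree histograms under noise.

**Tree-based signatures** [4–7] retain the nesting that IGEL discards and tolerate constant noise. They remain the stronger tools for unrestricted graph matching.

We borrow two ideas. The diagonalization of correlated Poisson counts, used in Lemmas 2 and 6(a), is classical and is applied to whole trees in [5]. The Gaussian score, and the comparison of mutual information with $\log n$, come from **database alignment** [8]. Diagonalization alone overestimates our information by a factor of two, which Lemmas 6(b) and 7 remove.

## B Ego-Networks and Branching Trees

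Let $\Gamma=G\cup G'$, with edges marked "both", "$G$ only" or "$G'$ only". In the *marked tree*, each node has independent Poisson numbers of children along edges of these three kinds, with means $sd$, $\eta d$ and $\eta d$.

Let $T$ and $T'$ be the subtrees reached from the root by $G$-edges and by $G'$-edges. Their encodings are $X=(H_r)_{r<\alpha}$ and $Y=(H'_r)_{r<\alpha}$. Let $N_r,N'_r,C_r$ count the depth-$r$ nodes of $T$, $T'$ and $T\cap T'$, and let $\mathcal F_r$ be generated by the marked tree down to depth $r$.

The ratios $N_r/d^r$, $N'_r/d^r$ and $C_r/(sd)^r$ are martingales with mean 1 and variance $O(1/d)$. Call layer $r$ *typical* if all three are within $d^{-1/4}$ of 1. By Doob's inequality,
$$\Pr(\text{every layer is typical})=1-O(d^{-1/2}).\tag{4}$$

**Lemma 1.**

*(a) The marked ball of radius $4\alpha$ about $v$ in $\Gamma$ can be coupled whp with the marked tree cut at that depth. It has at most $M$ nodes whp.*

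*(b) Let $w\ne v$ and let $x,y$ be small. The probability that $e_v(G)=x$, $e_w(G')=y$ and the two ego-networks are disjoint is at most $(1+o(1))Q(x)Q(y)$, uniformly.*

*(c) Let $\mathcal A$ be a set of small encodings determined by $(e_v(G),e_v(G'))$, and fix $\kappa>0$. Whp, either $nQ(\mathcal A)<n^\kappa$, or at least $nQ(\mathcal A)/2$ nodes $w$ have $e_w(G')\in\mathcal A$.*

*Proof.* Take a rooted tree $t$ with $k\le M$ nodes, of which $i$ lie strictly above the cut depth. Its branching probability is $d^{k-1}e^{-di}/|\mathrm{Aut}\,t|$. The probability that a given ball in $G$ is isomorphic to $t$ is
$$\frac{(n-O(M))^{k-1}}{|\mathrm{Aut}\,t|}\Big(\frac dn\Big)^{k-1}\Big(1-\frac dn\Big)^{in+O(M^2)}.$$
The ratio of the two is $1+o(1)$, and the same calculation applies with marks. The marked tree has expected size at most $2(3d/2)^{4\alpha}=o(M)$ down to depth $4\alpha$. This proves (a).

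For (b), embed the two trees disjointly and drop the constraints on pairs joining them. The remaining constraints concern different pairs and are independent.

For (c), condition on the labelled, marked ball of radius $\alpha$ about $v$. It determines $\mathcal A$, and whp its node set $U$ has size at most $M$. Let $W$ count the nodes whose ego-network in $G'$ avoids $U$ and has encoding in $\mathcal A$. The same formula gives $\mathbb EW=(1+o(1))nQ(\mathcal A)$.

As in (b), disjoint ego-networks contribute at most $(1+o(1))(\mathbb EW)^2$ to $\mathbb EW^2$. Given one counted ego-network, the expected number of nodes within distance $\alpha$ of it in $G'-U$ is at most $M^2$. So intersecting ego-networks contribute at most $M^2\,\mathbb EW$. Chebyshev's inequality gives (c). ∎

Let $(D,D')$ be the numbers of children in $T$ and $T'$ of a common node. They share a Poisson$(sd)$ summand and have independent Poisson$(\eta d)$ remainders. Write $p(k,k')$ for their joint law and $\pi$ for the Poisson$(d)$ law.

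The $f_j$ form an orthonormal basis of $L^2(\pi)$ and satisfy the recurrence [12]
$$(k-d)f_j=\sqrt{d(j+1)}\,f_{j+1}+jf_j+\sqrt{dj}\,f_{j-1}.$$

**Lemma 2.**

*(a) $\mathbb Ef_i(D)f_j(D')=s^j\mathbf 1_{i=j}$.*

*(b) $\mathbb E(D-d)^2f_j(D)^2=d(2j+1)+j^2$.*

*(c) $\mathbb Ef_j(D)^4\le e^{11j}$ for $1\le j\le d$.*

*(d) $f_j(k)^2\le1/\pi_k=O(\sqrt d)\,e^{(k-d)^2/d}$ for $|k-d|\le d/2$.*

*Proof.* The expected product of (2) at $(D,z)$ and at $(D',z')$ is $e^{szz'}$, which gives (a). The recurrence gives (b).

The expected product of (2) at $(D,z_1),\dots,(D,z_4)$ is $\exp(\mathsf e_2+\mathsf e_3/\sqrt d+\mathsf e_4/d)$, where the $\mathsf e_i$ are the elementary symmetric polynomials in $z_1,\dots,z_4$. All its coefficients are nonnegative, and that of $(z_1z_2z_3z_4)^j$ is $\mathbb Ef_j(D)^4/(j!)^2$. Setting every $z_i=\sqrt j$ gives (c). Part (d) follows from $\mathbb Ef_j(D)^2=1$ and Stirling's formula. ∎

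## C The Quadratic Score Separates True and False Pairs

In this appendix we assume the hypotheses of Theorem 1(1) and fix a window. Let $\Phi_0$ be the integral (3) restricted to $[a_0,a_1]\times[0,a_2]$.

Since $a>0$, condition (1) gives $\log d=o(\ell)$. Also $J\le d$ for large $n$, and all $\rho_{r,j}$ are bounded away from 1. For $r\in\mathcal R$ we have
$$d^{-r/2}e^{O(\ell\sqrt{\log d})}=o(1).\tag{5}$$

**Lemma 3.** *For fixed $\tau$, the 2-regular pairs with $S_0\ge\tau\log n$ have $Q\otimes Q$-probability at most $n^{-\tau+o(1)}$.*

*Proof.* Fix a 2-regular $x$ and $r\in\mathcal R$. Put $z=Z_r(x)$ and $\rho_j=\rho_{r,j}$. Let $Y\sim Q$ and condition on its earlier layers, assuming that $\sigma^2=N'_r/d^r$ is within $2d^{-1/4}$ of 1. Then $Z_r(Y)$ is a sum of $N'_r$ independent centred vectors, each with covariance $d^{-r}I$.

Let $F(z')=\exp\sum_jg_{\rho_j}(z_j,z'_j)$. Along any line, $F$ is a Gaussian bump of height at most $e^{\|z\|^2/2+O(\ell)}$ whose width is bounded below. Its third derivatives in unit directions are therefore at most $e^{\|z\|^2/2+O(\ell)}$.

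Replace the summands one at a time by Gaussians with the same covariance, as in Lindeberg's method. By Taylor's theorem, Lemma 2(c) and (5), this changes $\mathbb EF$ by at most
$$N'_r\,d^{-3r/2}\,e^{\|z\|^2/2+O(\ell)}=o(1).$$
For $z'\sim N(0,\sigma^2I)$, put $v_j=1-\rho_j^2+\rho_j^2\sigma^2=1+O(d^{-1/4})$. Then
$$\mathbb EF(z')=\prod_jv_j^{-1/2}e^{z_j^2(1-1/v_j)/2}=e^{o(\ell)}.$$
Taking conditional expectations successively over the $O(\ell)$ layers gives $\mathbb E\big[e^{S_0(x,Y)};\,Y\text{ is 2-regular}\big]\le n^{o(1)}$, uniformly in $x$. Markov's inequality finishes the proof. ∎

**Lemma 4.** *Under $P$, whp $X$ and $Y$ are 1-regular and $S_0(X,Y)\ge(\Phi_0-o(1))\log n$.*

*Proof.* Condition on $\mathcal F_r$, where $r\in\mathcal R$ is typical. The vector $V=(Z_r(X),Z_r(Y))$ is a sum of independent centred vectors $V_u$, one for each depth-$r$ node of $T\cup T'$. By Lemma 2(a), its covariance $\Sigma$ consists of $2\times2$ blocks. Their diagonal entries are $1+o(1)$, and their off-diagonal entries are
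$$\rho'_{r,j}=(1+o(1))s^{r+j}\ge\rho_{r,j}-o(1).$$
Dropping subscripts, the conditional mean of one term of the score is
$$-\tfrac12\log(1-\rho^2)+\frac{\rho(\rho'-\rho)}{1-\rho^2}+o(1)\ \ge\ -\tfrac12\log(1-\rho^2)-o(1).$$
When all layers are typical, these means sum to at least $(\Phi_0-o(1))\ell^2$.

For a symmetric matrix $B$ of bounded operator norm, expanding $V^\top BV$ over pairs of nodes gives
$$\operatorname{Var}(V^\top BV)\le2\operatorname{tr}(B\Sigma B\Sigma)+\sum_u\mathbb E(V_u^\top BV_u)^2=O(\ell),$$
by Lemma 2(c) and (5). Hence the centred contributions of the typical layers to $S_0$ form a martingale with variance $O(\ell^2)$. It is $o(\ell^2)$ whp.

The same variance bound applies to $\|Z_r\|^2$, whose conditional mean is $O(\ell)$. So a typical layer violates the norm condition with probability $O(1/(\ell\log d))$. A union bound, (4) and Lemma 1(a) complete the proof. ∎

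Lemma 3 concerns independent encodings, whereas nearby nodes have overlapping ego-networks. We separate them by deleting one edge.

**Lemma 5.** *Whp the following holds for all $w\neq v$ such that $e_v(G)$ and $e_w(G')$ are 1-regular. One can delete at most one edge of $\Gamma$ at $v$ from both graphs so that the two ego-networks become disjoint, both encodings remain 2-regular, and $S_0$ changes by $o(\log n)$, uniformly in $w$.*

*Proof.* Use the coupling of Lemma 1(a), and let $h$ be the distance from $v$ to $w$ in $\Gamma$. If $h>2\alpha$, no deletion is needed. Otherwise delete the first edge $vu$ on the path to $w$. The two ego-networks then lie on opposite sides of an edge of a tree, so they are disjoint. Below, $O_P$ denotes a bound in probability.

*The encoding of $v$.* It changes only if $vu\in G$. In that case $Z_{r,j}$ changes by $d^{-1/2}Z^u_{r-1,j}$, where $Z^u$ is computed in the subtree of $T$ rooted at $u$. By Lemma 2(c), for $r\in\mathcal R$,
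$$\mathbb E(Z^u_{r-1,j})^4\le d^{-2(r-1)}\big(3\,\mathbb EN_{r-1}^2+e^{11j}\,\mathbb EN_{r-1}\big)=O(1).$$
The change $\Delta_u$ in the whole feature vector therefore satisfies $\mathbb E\sum_u\|\Delta_u\|^4=O(\ell^4/d)=O(\ell^2)$. Thus $\max_u\|\Delta_u\|^2=O_P(\ell)$.

Doob's inequality gives $\mathbb E\sum_u\sup_q(N^u_q/d^q)^2=O(d)$. So all ratios $N_r/d^r$ change by $O_P(d^{-1/2})$, uniformly in $u$.

*The encoding of $w$.* It changes only if the path from $w$ to $v$ lies in $G'$. It then loses a copy of $T'$ without the branch at $u$, shifted down by $h$ levels, and $u$ loses one child. The size ratios change by at most $d^{-h}\sup_qN'_q/d^q=O_P(1/d)$.

Whp the $G'$-degrees of $v$ and all its neighbours are within $\sqrt d\log d$ of $d$. By Lemma 2(d), the terms belonging to $v$ and $u$ then change the feature vector by at most $\ell\,d^{-a_0\ell/2}e^{O(\log^2d)}=o(1)$ in norm.

The other nodes change coordinate $(h+q,j)$ by $d^{-h/2}\big(Z'_{q,j}-d^{-1/2}Z'^{\,u}_{q-1,j}\big)$ for $q\ge1$, where primes refer to $T'$. For every $w$, the squared norm of this change is at most
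$$\frac2d\sum_{1\le q\le a_1\ell}\ \sum_{j=1}^J\Big((Z'_{q,j})^2+\frac1d\sum_u(Z'^{\,u}_{q-1,j})^2\Big).$$
Every feature has second moment 1, so this bound has mean $O(\ell^2/d)=O(1)$.

*Conclusion.* Whp all feature changes have squared norm at most $\ell\sqrt{\log d}$, and all size ratios change by at most $d^{-1/4}$. This gives 2-regularity. The feature vectors have squared norm $O(\ell^2\sqrt{\log d})$, and $S_0$ is a constant plus a quadratic form of bounded operator norm. It therefore changes by $O(\ell^{3/2}\sqrt{\log d})=o(\ell^2)$. ∎

## D An Upper Bound on the Information in IGEL

We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information. An integer-valued variable of variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$ [13]. Together with Stirling's bound on the largest Poisson probability, this gives
$$\operatorname{Ent}(\mathrm{Poisson}(\lambda))=\tfrac12\log(1+\lambda)+O(1).\tag{6}$$

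A *Poisson pair* is built from independent Poisson variables $\Pi_{kk'}$, $A_k$ and $B_{k'}$ of finite total mean, by setting
$$H(k)=A_k+\sum_{k'}\Pi_{kk'},\qquad H'(k')=B_{k'}+\sum_k\Pi_{kk'}.$$
Let $\mu_k=\mathbb EH(k)$ and $\nu_{k'}=\mathbb EH'(k')$. The *kernel* of the pair is $K(k,k')=\mathbb E\Pi_{kk'}/\sqrt{\mu_k\nu_{k'}}$. If $K$ has singular values $\sigma_i<1$, put
$$\Psi(K)=-\sum_i\log(1-\sigma_i^2).$$

The pair is *$\kappa$-diluted* if $\mathbb EA_k\ge\kappa\mu_k$ and $\mathbb EB_{k'}\ge\kappa\nu_{k'}$ for all indices. By Cauchy–Schwarz this implies $\|K\|\le1-\kappa$. Consequently $\Psi(K)\le\|K\|_{\rm HS}^2/\kappa$, where HS denotes the Hilbert–Schmidt norm.

**Lemma 6.**

*(a) A Poisson pair with a Hilbert–Schmidt kernel of operator norm less than 1 has $I(H;H')\le\Psi(K)$.*

*(b) Suppose the pair is $\kappa$-diluted for a fixed $\kappa>0$, has at most $d$ indices on each side, and has all $\mu_k,\nu_{k'}\ge d^8$. Then $I(H;H')\le\frac12\Psi(K)+o(1)$ as $d\to\infty$.*

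*Proof.* (a) For finitely supported $\phi$, let $E_\phi=\prod_ke^{-\mu_k\phi_k}(1+\phi_k)^{H(k)}$, and define $E'_\psi$ from $H'$ in the same way. These functions span dense subspaces of the two $L^2$ spaces, and
$$\mathbb EE_\phi E_\psi=\exp\sum_k\mu_k\phi_k\psi_k,\qquad \mathbb EE_\phi E'_\psi=\exp\sum_{k,k'}\phi_k\psi_{k'}\,\mathbb E\Pi_{kk'}.$$
The first identity shows that $E_\phi\mapsto\bigoplus_i(\sqrt\mu\,\phi)^{\otimes i}/\sqrt{i!}$ extends to an isometry onto the direct sum of symmetric tensor powers. The second shows that conditional expectation from functions of $H'$ to functions of $H$ becomes $\bigoplus_iK^{\otimes i}$ on these symmetric powers.

Computing the squared HS norm of this operator in two ways gives
$$\sum_{h,h'}\frac{\Pr(h,h')^2}{\Pr(h)\Pr(h')}=\prod_i(1-\sigma_i^2)^{-1}.$$
Jensen's inequality now gives (a).

(b) Let $V=(H,H')\in\mathbb Z^m$, where $m\le2d$. Denote its mean by $\bar v$ and its covariance by $\Sigma$, and put $\Sigma_0=\operatorname{diag}(\bar v)$. Then
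$$\Sigma\succeq\kappa\Sigma_0,\qquad\det\Sigma=e^{-\Psi(K)}\det\Sigma_0.$$
The vector $V$ is a sum of independent Poisson multiples of 0/1 vectors $\xi$, each having one or two ones. Call their rates $\lambda_\xi$.

Given $x\in\mathbb Z^m$, let $q(x)=(x-\bar v)^\top\Sigma^{-1}(x-\bar v)$. Put $t=\Sigma^{-1}(x-\bar v)$ if $q(x)\le d^4$, and $t=0$ otherwise. In both cases $\|t\|_\infty=O(d^{-2})$. Let $\Pr_t$ use the tilted rates $\lambda_\xi e^{\langle t,\xi\rangle}$. Then
$$\Pr(V=x)=\exp\Big(-\langle t,x\rangle+\sum_\xi\lambda_\xi\big(e^{\langle t,\xi\rangle}-1\big)\Big)\,{\Pr}_t(V=x).$$
By Taylor expansion, the exponent equals $-(\frac12+O(d^{-2}))\,q(x)\mathbf 1_{q(x)\le d^4}$.

Fourier inversion gives
$${\Pr}_t(V=x)\le(2\pi)^{-m}\int_{[-\pi,\pi]^m}\exp\Big(-(1-O(d^{-2}))\sum_\xi\lambda_\xi\big(1-\cos\langle u,\xi\rangle\big)\Big)\,du.$$
Where $\|u\|_\infty\le d^{-2}$, the exponent is $-(\frac12+O(d^{-2}))u^\top\Sigma u$. Since $m\le 2d$, this region contributes at most $(1+o(1))\det(2\pi\Sigma)^{-1/2}$.

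Elsewhere $u^\top\Sigma_0u\ge d^4$, and the vectors $\xi$ with a single one make the exponent at most $-\Omega(u^\top\Sigma_0u)$. That region contributes at most $e^{-\Omega(d^4)+O(m)}(\det\Sigma_0)^{-1/2}$. This is negligible because $\det\Sigma\le\det\Sigma_0$.

Next, $\mathbb Eq(V)=m$. Also $\mathbb Eq(V)^2=O(m^2)$, since $q(V)\le\kappa^{-1}\sum_i(V_i-\bar v_i)^2/\bar v_i$. Hence $\mathbb E[q(V);\,q(V)\le d^4]=m-o(1)$. Averaging our bound on $-\log\Pr(V=x)$ yields
$$\operatorname{Ent}(V)\ge\tfrac12\log\det(2\pi e\Sigma)-o(1).$$
The variance bound on entropy gives $\operatorname{Ent}(H)+\operatorname{Ent}(H')\le\frac12\log\det(2\pi e\Sigma_0)+o(1)$. Subtracting proves (b). ∎

We apply this to one layer. Given $(N_{r-1},N'_{r-1},C_{r-1})$, the pair $(H_r,H'_r)$ is a Poisson pair with
$$\mathbb E\Pi_{kk'}=sdC_{r-1}\,p(k,k'),\qquad\mu_k=dN_{r-1}\pi_k,\qquad\nu_{k'}=dN'_{r-1}\pi_{k'}.$$
Let $I_r$ be its mutual information, a function of the three sizes. If $C_{r-1}=0$, then $I_r=0$. Otherwise the kernel is $\theta K_0$, where
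$$\theta=\frac{sC_{r-1}}{\sqrt{N_{r-1}N'_{r-1}}}\le s,\qquad K_0(k,k')=\frac{p(k,k')}{\sqrt{\pi_k\pi_{k'}}}=\sqrt{\pi_k\pi_{k'}}\sum_{j\ge0}s^jf_j(k)f_j(k').\tag{7}$$
The singular values of $K_0$ are $s^j$ for $j\ge0$. If layer $r-1$ is typical, then $\theta=(1+o(1))s^r$.

**Lemma 7.** *Suppose $\eta\ell\to c\in(0,\infty)$, and fix $a_0>0$. Uniformly over $r\ge a_0\ell$ with layer $r-1$ typical, $I_r\le\frac12\Psi(\theta K_0)+o(\ell)$.*

*Proof.* The pair is $\kappa$-diluted for a constant $\kappa=\kappa(a_0,c)>0$. Let $x_0^2=\ell\sqrt{\log\log n}$. Call $k$ *bulk* if $|k-d|\le x_0\sqrt d$, and *central* if $|k-d|\le x_0\sqrt d/2$.

Put $t_k=\sum_{k'}K_0(k,k')^2=\pi_k\sum_js^{2j}f_j(k)^2$. Then $\sum_kt_k=O(\ell)$, and Lemma 2(b) gives $\sum_k(k-d)^2t_k=O(d\ell^2)$. Therefore
$$\sum_{k\text{ not central}}t_k=O(\ell^2/x_0^2)=o(\ell).\tag{8}$$

Fix a small $\gamma>0$ and split the pair into two independent Poisson pairs. The first receives the $\Pi_{kk'}$ with both indices bulk, together with a $(1-\gamma)$-thinning of each $A_k$ and $B_{k'}$ with a bulk index. The second receives everything else. Call their kernels $K_1$ and $K_2$. By data processing, $I_r$ is at most the sum of their mutual informations.

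The second pair is $\gamma\kappa$-diluted, and its marginal means are at least $\gamma\kappa$ times the original ones. So (8) gives $\|K_2\|_{\rm HS}^2=o(\ell)$. By Lemma 6(a), its information is $o(\ell)$.

The first pair is $\kappa/2$-diluted and has at most $d$ indices on each side. Its marginal means are at least $\kappa/2$ times the original ones. By Lemma 2(d), they are at least $d^{r-1}e^{-x_0^2}\ge d^8$. Lemma 6(b) bounds its information by $\frac12\Psi(K_1)+o(1)$.

It remains to compare $K_1$, extended by zero, with $\theta K_0$. Given $D=k$ central, $D'$ has mean $d+s(k-d)$ and variance $O(d)$. So $D'$ is bulk with probability $1-o(1)$, and the first pair retains a $1-O(\gamma)$ fraction of each central marginal mean.

It follows that $K_1=(1+O(\gamma))\theta K_0$ entrywise when both indices are central, and $K_1=O(K_0)$ entrywise everywhere. By (8),
$$\|K_1-\theta K_0\|_{\rm HS}^2=O(\gamma^2\ell)+o(\ell).$$
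On the segment between these kernels, the operator norm is at most $1-\kappa/2$. There the gradient of $\Psi$, which is $2(I-KK^\top)^{-1}K$, has HS norm $O(\sqrt\ell)$. Hence $|\Psi(K_1)-\Psi(\theta K_0)|\le O(\gamma\ell)+o(\ell)$, with an implied constant independent of $\gamma$. Let $\gamma\to0$. ∎

**Lemma 8.** *Under the hypotheses of Theorem 2, $I(X;Y)\le(\Phi(a,c)+o(1))\log n$.*

*Proof.* **Reduction to layers.** Given $\mathcal F_r$, the law of $H_r$ depends only on $N_r$, which the earlier histograms determine. The same holds for $H'_r$. Their joint law depends only on $(N_r,N'_r,C_r)$. Apply the chain rule to $\operatorname{Ent}(X)$, $\operatorname{Ent}(Y)$ and $\operatorname{Ent}(X,Y)$, conditioning further on $\mathcal F_r$ in the last. This gives
$$I(X;Y)\le\sum_{r<\alpha}I(H_r;H'_r\mid N_r,N'_r,C_r).$$
The term $r=0$ is $O(\log d)$ by (6).

For $r\ge1$, we may also condition on the sizes of layer $r-1$. Fix those sizes and drop the subscript $r$. Since $N$ is a function of $H$ and $N'$ is a function of $H'$,
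$$I(H;H'\mid N,N',C)\le I(H;H'\mid N,N')+I(H;C\mid H',N)\le I_r+I(C;H,H').$$

We claim that the last term is $O(\log d)$. Let $k=\lfloor d\rfloor$, and reveal all the underlying Poisson variables except $\Pi=\Pi_{kk}$, $A=A_k$ and $B=B_k$. As $C$ is the sum of all the $\Pi_{ii'}$,
$$\begin{aligned}\operatorname{Ent}(C\mid H,H')&\ge\operatorname{Ent}(\Pi\mid\Pi+A,\Pi+B)\\&\ge\operatorname{Ent}(\Pi)+\operatorname{Ent}(A)+\operatorname{Ent}(B)-\operatorname{Ent}(\Pi+A)-\operatorname{Ent}(\Pi+B).\end{aligned}$$
By (7), $\mathbb E\Pi=p(k,k)\,\mathbb EC$ with $p(k,k)\ge\pi_k^2=\Omega(1/d)$. Also $\mathbb EA\ge\eta\,\mathbb E(\Pi+A)$, and likewise for $B$. Since $\eta\ge1/d$ for large $n$, (6) proves the claim. Summing over layers and using (1),
$$I(X;Y)\le\sum_{1\le r<\alpha}\mathbb EI_r+o(\log n).$$

**Summing the layers.** Lemma 6(a) and convexity give
$$I_r\le\Psi(\theta K_0)\le(\theta/s)^2\,\Psi(sK_0)=O(\theta^2/\eta).$$
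By (4), the events that layer $r-1$ is atypical contribute $O(\alpha d^{-1/2}/\eta)=O(\alpha)=o(\log n)$ in total. On the typical events, $I_r=O(e^{-2\eta r}/\eta)$. These bounds sum to $O(\min\{\alpha/\eta,\eta^{-2}\})$, which settles the cases $a=0$ and $c=\infty$.

Otherwise, fix a small $a_0$ and a large $a_1$. Layers below $a_0\ell$ and above $a_1\ell$ contribute $O(a_0+e^{-ca_1})\log n$. For each remaining $r<\alpha$ with layer $r-1$ typical, Lemma 7 gives
$$I_r\le\ell\int_0^\infty-\tfrac12\log\big(1-e^{-2c(r/\ell+y)}\big)\,dy+o(\ell).$$
These $O(\ell)$ terms sum to at most $(\Phi(a,c)+o(1))\ell^2$. Let $a_0\to0$ and $a_1\to\infty$. ∎

## E Proofs of Theorems 1 and 2

Write $\Phi=\Phi(a,c)$ and $\iota=\log\big(P(X,Y)/(Q(X)Q(Y))\big)$.

*Proof of Theorem 2.* We have $P(\iota\le-t)\le e^{-t}$, so the negative part of $\iota$ has mean at most 1.

We next show that $\iota\ge(\Phi-\varepsilon)\log n$ whp for each $\varepsilon>0$. For $\Phi=0$ this follows from the same tail bound. Otherwise choose a window with $\Phi_0>\Phi-\varepsilon/4$. Let $E$ be the set of 1-regular pairs with $S_0\ge(\Phi-\varepsilon/2)\log n$. Lemma 4 gives $P(E)\to1$, and Lemma 3 gives
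$$P\big(E\cap\{\iota\le(\Phi-\varepsilon)\log n\}\big)\le n^{\Phi-\varepsilon}\,(Q\otimes Q)(E)\to0.$$

Together these facts show that the negative part of $\iota/\log n-\Phi$ tends to zero in mean. Lemma 8 gives $\mathbb E\iota\le(\Phi+o(1))\log n$, so the positive part does too. ∎

*Proof of Theorem 1(1).* Choose a window with $\Phi_0>\Phi-\varepsilon/4$. By Lemmas 1(a) and 4, the true pair scores at least $(\Phi-\varepsilon/3)\log n$ whp.

For $w\ne v$, let $E_w$ be the event that the ego-networks of $v$ in $G$ and of $w$ in $G'$ are disjoint, have 2-regular encodings, and satisfy $S_0\ge(\Phi-\varepsilon/2)\log n$. Lemmas 1(b) and 3 give
$$\Pr(E_w)\le n^{-\Phi+\varepsilon/2+o(1)}.$$
Let $q=(1+\eta)d/n$. For each $u$, independence of the pairs gives
$$\Pr(vu\in\Gamma,\text{ and }E_w\text{ holds after deleting }vu)=\frac q{1-q}\Pr(vu\notin\Gamma,\ E_w)\le\frac{2d}n\Pr(E_w).$$

By Lemma 5, whp every $w\neq v$ that scores at least as high as $v$ satisfies $E_w$ after at most one such deletion. The expected number of nodes with the latter property is at most
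$$n(1+2d)\,n^{-\Phi+\varepsilon/2+o(1)}=n^{1-\Phi+\varepsilon/2+o(1)}.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1(2).* We may assume $1-\Phi-\varepsilon>0$, since the rank is always at least 1. For a score $S$, put
$$\mathcal A(x,y)=\{y'\text{ small}:S(x,y')\ge S(x,y)\},\qquad t=n^{-\Phi-\varepsilon/2}.$$
Let $E$ be the set of pairs $(x,y)$ with $y$ small and $Q(\mathcal A(x,y))\le t$.

For fixed $x$, the sets $\mathcal A(x,y)$ are nested, and each small $y$ belongs to its own set. The $y$ with $(x,y)\in E$ thus lie in a nested union of sets of mass at most $t$. So $(Q\otimes Q)(E)\le t$, and Theorem 2 gives
$$P(E)\le P\big(\iota>(\Phi+\varepsilon/4)\log n\big)+n^{\Phi+\varepsilon/4}\,t\longrightarrow0.$$

By Lemma 1(a), whp $e_v(G')$ is small and the set $\mathcal A(e_v(G),e_v(G'))$ has $Q$-mass greater than $t$. By Lemma 1(c), whp at least $nt/2\ge n^{1-\Phi-\varepsilon}$ nodes of $G'$ have their encoding in this set. Each of them counts towards the rank of $v$. ∎
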